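# A short proof of convergence for a second order differential equation system of convex programming

Claude

*Autonomous unpublished manuscript*

*Abstract.* Hajba and Kovács proved that a regularized and penalized continuous Fletcher–Reeves method, with suitably synchronized parameter functions, converges to the minimal norm solution of a solvable, smooth, Slater-regular convex program in $\mathbb R^n$. We derive all the statements of their theorem from one energy identity and a short compactness argument. The proof uses only some of their assumptions. The gradients need not be locally Lipschitz, and only the damping coefficient has to be monotone and differentiable.

*2020 Mathematics Subject Classification:* Primary 34D05; Secondary 90C25, 65K05

*Keywords:* second order differential equation, convex programming, minimal norm solution, Tikhonov regularization, penalty function, Lyapunov function

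## 1. INTRODUCTION

Many minimization methods have a continuous counterpart in the form of an ordinary differential equation (ODE) system. When there are several minimum points, a vanishing Tikhonov term can steer the trajectories to the one of least norm. For unconstrained problems this has been studied with first order systems (e.g. Cominetti et al. [3]) and with second order systems (e.g. Attouch and Czarnecki [2], Attouch and Chbani [1], Hajba [4], László [8], Li et al. [9]). Regularization is combined with penalized constraints in Vasil'ev et al. [12], Hajba and Kovács [5] and Qu et al. [10].

Our subject is the main theorem of Hajba and Kovács [5, Proposition 1]. The only earlier proof known to us is theirs. It compares the trajectory at time $t$ with the minimizer of the regularized and penalized function at a later time $\tau$. This requires a convergence theorem for these minimizers (Vasil'ev and Kovács [13]), a family of Lyapunov functions indexed by $\tau$, an estimate for the change of the parameters between $t$ and $\tau$, and two comparison lemmas in two time variables (cf. Kovács [7]).

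We compare the trajectory with the minimal norm solution itself and use none of these tools. One differential inequality gives both global existence and convergence, and the identity behind it gives uniqueness. Beyond elementary calculus and convexity, we quote only the Kuhn–Tucker theorem and Peano's existence and continuation theorem.

The ingredients have predecessors. Measuring the distance to the minimal norm solution and applying strong convexity is the method of Cominetti et al. [3] for first order systems. Attouch and Chbani [1] adapted it to obtain ergodic convergence for a second order system. Our energy is that of [5], with one term deleted and the reference point fixed. Lemma 1 is a version, for function values, of the classical convergence theorem for regularized penalty methods [13], and we prove it by the usual tools of that theory.

Li et al. [9] also avoid the regularized minimizers, for a different and unconstrained second order system. They first prove boundedness and convergence of the values, then study the cluster points of the trajectory, and finish with a second energy estimate. Here the compactness argument does not involve the trajectory, so one estimate is enough.

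## 2. MATHEMATICAL PRELIMINARIES

### 2.1. The CP problem

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and let $g_{m+1},\dots,g_s$ be affine. The convex programming (CP) problem is to minimize $f$ on

$$X=\{\mathbf x\in\mathbb R^n:\ g_i(\mathbf x)\le0\ \ (i\le m),\quad g_i(\mathbf x)=0\ \ (m<i\le s)\}.$$

We make two assumptions.

- **A1)** The problem is Slater-regular: some $\bar{\mathbf x}\in X$ satisfies $g_i(\bar{\mathbf x})<0$ for all $i\le m$.
- **A2)** The value $f_*=\inf_X f$ is finite, and $X_*=\{\mathbf x\in X:f(\mathbf x)=f_*\}$ is nonempty.

As usual, the Slater point is feasible. This is left implicit in [5], and Remark 2 shows that the theorem is false without it. The closed convex set $X_*$ has a unique element $\mathbf x_*$ of least norm, the *minimal norm solution*.

Put $g_i^+=\max(0,g_i)$ for $i\le m$ and $g_i^+=|g_i|$ for $i>m$. For a fixed $p>1$ define

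$$P(\mathbf x)=\frac1p\sum_{i=1}^s g_i^+(\mathbf x)^p,\qquad F(\mathbf x,t)=f(\mathbf x)+A(t)P(\mathbf x)+\frac12\lambda(t)\|\mathbf x\|^2. \tag{2.1}$$

The penalty function $P$ is convex, continuously differentiable and nonnegative, and it vanishes exactly on $X$. In particular, $\nabla P(\mathbf x_*)=\mathbf 0$.

The next lemma says that $\mathbf x_*$ minimizes $F(\cdot,t)$ up to an error $o(\lambda(t))$.

**Lemma 1.** *Assume A1 and A2. Let $A$ and $\lambda$ be positive and continuous on $[t_0,\infty)$, with $A\to\infty$, $\lambda\to0$ and $A^{1/(p-1)}\lambda\to\infty$ as $t\to\infty$. Then the nonnegative function*

$$\delta(t)=\sup_{\mathbf z\in\mathbb R^n}\frac{F(\mathbf x_*,t)-F(\mathbf z,t)}{\lambda(t)}$$

*is bounded on $[t_0,\infty)$ and tends to $0$.*

*Proof.* Under A1 and A2, the Kuhn–Tucker theorem [11, Theorem 28.2] gives real numbers $\mu_i$, nonnegative for $i\le m$, such that $f+\sum_i\mu_ig_i\ge f_*$ on $\mathbb R^n$. With $q=p/(p-1)$, Young's inequality gives

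$$\mu_ig_i\le|\mu_i|\,g_i^+\le\frac Ap\,(g_i^+)^p+\frac{|\mu_i|^q}{q}\,A^{-1/(p-1)}.$$

Hence $f+AP\ge f_*-KA^{-1/(p-1)}$, where $K=\sum_i|\mu_i|^q/q$. Therefore

$$\frac{F(\mathbf x_*,t)-F(\mathbf z,t)}{\lambda(t)}\le\frac{K}{A(t)^{1/(p-1)}\lambda(t)}+\frac{\|\mathbf x_*\|^2-\|\mathbf z\|^2}{2}. \tag{2.2}$$

The first term on the right is continuous and tends to $0$, so $\delta$ is bounded.

Suppose that $\delta$ does not tend to $0$. Then there are $\varepsilon>0$, times $t_k\to\infty$ and points $\mathbf z_k$ for which the left side of (2.2) is at least $\varepsilon$. Thus $\limsup\|\mathbf z_k\|^2\le\|\mathbf x_*\|^2-2\varepsilon$, and along a subsequence $\mathbf z_k\to\mathbf z$ with $\|\mathbf z\|<\|\mathbf x_*\|$. Moreover,

$$f(\mathbf z_k)+A(t_k)P(\mathbf z_k)\le F(\mathbf z_k,t_k)\le F(\mathbf x_*,t_k)\to f_*.$$

Since $P\ge0$ and $A(t_k)\to\infty$, we obtain $f(\mathbf z)\le f_*$ and $P(\mathbf z)=0$. So $\mathbf z\in X_*$, which contradicts the minimality of $\|\mathbf x_*\|$. $\square$

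### 2.2. ODE systems with continuous right hand side

We use Peano's theorem in the following form (Hartman [6, Chapter II, Theorems 2.1 and 3.1]). If $G:[t_0,\infty)\times\mathbb R^N\to\mathbb R^N$ is continuous, then $\dot{\mathbf w}=G(t,\mathbf w)$ has a solution for every initial value at $t_0$. Each solution extends to a right maximal interval $[t_0,t_{\max})$, and if it is bounded there, then $t_{\max}=\infty$.

## 3. MINIMIZING PROPERTY OF THE REGULARIZED FLETCHER–REEVES SYSTEM

### 3.1. The system associated with the CP problem

The continuous version of the Fletcher–Reeves iteration constructed in [5] is

$$\ddot{\mathbf x}+\gamma(t)\dot{\mathbf x}+\alpha(t)\nabla F(\mathbf x+\dot{\mathbf x},t)=\mathbf 0,\qquad \mathbf x(t_0)=\mathbf x_0,\quad\dot{\mathbf x}(t_0)=\mathbf v_0, \tag{3.1}$$

where $\nabla$ acts on the first argument. Its equivalent first order form is

$$\dot{\mathbf x}=\mathbf v,\qquad\dot{\mathbf v}=-\alpha(t)\nabla F(\mathbf x+\mathbf v,t)-\gamma(t)\mathbf v. \tag{3.2}$$

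In the terminology of [5, 7], the system is a *minimizing model* if $f(\mathbf x(t))\to f_*$ along its trajectories. Their limit point is *stationary in limit* if the right hand side of (3.2) tends to zero along them.

### 3.2. Asymptotic behaviour of the trajectories

**Proposition 1.** *Suppose that*

- *(a) the CP problem of Section 2.1 satisfies A1 and A2, and $F$ is given by (2.1) with $p>1$;*
- *(b) $\gamma$ is continuously differentiable and nonincreasing on $[t_0,\infty)$, and $\gamma(t)\ge\gamma_\infty>1$;*
- *(c) $\alpha$, $A$ and $\lambda$ are positive and continuous on $[t_0,\infty)$, the product $\alpha A$ is bounded, and*

$$A(t)\to\infty,\qquad\lambda(t)\to0,\qquad A(t)^{1/(p-1)}\lambda(t)\to\infty,\qquad\int_{t_0}^\infty\alpha(t)\lambda(t)\,dt=\infty.$$

*Then, for any initial values,*

1. *the system (3.1), or equivalently (3.2), has a unique solution on $[t_0,\infty)$;*
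2. *$\mathbf x(t)\to\mathbf x_*$ as $t\to\infty$;*
3. *$f(\mathbf x(t))\to f_*$, so the system is a minimizing model;*
4. *$\dot{\mathbf x}(t)\to\mathbf 0$;*
5. *$\ddot{\mathbf x}(t)\to\mathbf 0$, so $\mathbf x_*$ is stationary in limit.*

*Proof.* For a twice continuously differentiable curve $\mathbf u(t)$, put

$$V=\frac12\|\mathbf u+\dot{\mathbf u}\|^2+\frac12(\gamma-1)\|\mathbf u\|^2.$$

Differentiation gives the identity

$$\dot V=\langle\ddot{\mathbf u}+\gamma\dot{\mathbf u},\,\mathbf u+\dot{\mathbf u}\rangle-(\gamma-1)\|\dot{\mathbf u}\|^2+\frac12\dot\gamma\|\mathbf u\|^2, \tag{3.3}$$

whose last two terms are nonpositive by (b).

*Uniqueness.* Let $\mathbf u=\mathbf x_1-\mathbf x_2$ be the difference of two solutions with the same initial values, and put $\mathbf y_j=\mathbf x_j+\dot{\mathbf x}_j$. The gradient of a convex function is monotone, so (3.3) gives

$$\dot V\le-\alpha\langle\nabla F(\mathbf y_1,t)-\nabla F(\mathbf y_2,t),\,\mathbf y_1-\mathbf y_2\rangle\le0.$$

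Since $V(t_0)=0$, we have $V=0$, and hence $\mathbf u=\mathbf 0$, wherever both solutions are defined.

*The main estimate.* By Peano's theorem there is a solution $\mathbf x$ on a right maximal interval $[t_0,t_{\max})$. From now on let $\mathbf u=\mathbf x-\mathbf x_*$ and $\mathbf y=\mathbf x+\dot{\mathbf x}$, so that $\mathbf y-\mathbf x_*=\mathbf u+\dot{\mathbf u}$. The strong convexity of $F(\cdot,t)$ and the definition of $\delta$ give

$$-\langle\nabla F(\mathbf y,t),\mathbf y-\mathbf x_*\rangle\le F(\mathbf x_*,t)-F(\mathbf y,t)-\frac\lambda2\|\mathbf y-\mathbf x_*\|^2\le\lambda\delta-\frac\lambda2\|\mathbf u+\dot{\mathbf u}\|^2.$$

By (3.1) and (3.3), therefore,

$$\dot V\le\alpha\lambda\delta-\frac{\alpha\lambda}2\|\mathbf u+\dot{\mathbf u}\|^2-(\gamma_\infty-1)\|\dot{\mathbf u}\|^2. \tag{3.4}$$

From $\|\mathbf u\|^2\le2\|\mathbf u+\dot{\mathbf u}\|^2+2\|\dot{\mathbf u}\|^2$ we also have

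$$V\le\gamma(t_0)\left(\|\mathbf u+\dot{\mathbf u}\|^2+\|\dot{\mathbf u}\|^2\right). \tag{3.5}$$

Condition (c) implies $\alpha\to0$, so $\alpha\lambda$ is bounded. Choose a constant $c>0$ with $c\gamma(t_0)\le\frac12$ and $c\gamma(t_0)\sup(\alpha\lambda)\le\gamma_\infty-1$. Then (3.4) and (3.5) yield

$$\dot V\le\alpha\lambda\,(\delta-cV).$$

For $T\in[t_0,t_{\max})$ let $\delta_T=\sup_{t\ge T}\delta(t)$, which is finite by Lemma 1. The last inequality shows that $(V(t)-\delta_T/c)\exp\big(c\int_T^t\alpha\lambda\big)$ is nonincreasing for $t\ge T$. Hence

$$V(t)\le\frac{\delta_T}{c}+V(T)\exp\left(-c\int_T^t\alpha\lambda\right),\qquad T\le t<t_{\max}. \tag{3.6}$$

*Global existence.* Taking $T=t_0$ in (3.6) shows that $V$ is bounded. Since $\gamma-1\ge\gamma_\infty-1>0$, both $\mathbf u$ and $\mathbf u+\dot{\mathbf u}$ are bounded. So $(\mathbf x,\dot{\mathbf x})$ is bounded and $t_{\max}=\infty$. This proves statement 1.

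*Convergence.* Letting $t\to\infty$ in (3.6) gives $\limsup V\le\delta_T/c$ for every $T$. By Lemma 1, $\delta_T\to0$ as $T\to\infty$, so $V\to0$. Thus $\mathbf x\to\mathbf x_*$ and $\mathbf y\to\mathbf x_*$, which proves statements 2, 3 and 4. Finally,

$$\ddot{\mathbf x}=-\gamma\dot{\mathbf x}-\alpha\big(\nabla f(\mathbf y)+\lambda\mathbf y\big)-\alpha A\,\nabla P(\mathbf y)\to\mathbf 0,$$

because $\gamma$ and $\alpha A$ are bounded, $\alpha\to0$, and $\nabla P(\mathbf y)\to\nabla P(\mathbf x_*)=\mathbf 0$. $\square$

**Remark 1.** The five conclusions are those of [5, Proposition 1], and (a)–(c) are among its assumptions. The following assumptions of [5] were not used:

- the local Lipschitz continuity of $\nabla f$ and $\nabla g_i$;
- all conditions of differentiability, monotonicity, convexity or concavity on $\alpha$, $A$ and $\lambda$;
- the normalization $\alpha(t_0)\lambda(t_0)=1$;
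- the convergence to zero of $\dot\alpha/(\alpha^2\lambda)$, $\dot\lambda/(\alpha\lambda^2)$ and $\dot A/(\alpha\lambda^2)$.

In [5], uniqueness is deduced from the local Lipschitz continuity of $\nabla P$. This property can fail for $1<p<2$, for example when $P(x)=|x|^p/p$. The argument above covers every $p>1$.

### 3.3. Admissible parameter functions and constraints

Let $t_0=0$, and let $\alpha$, $A$ and $\lambda$ be positive constant multiples of $(1+t)^{-a}$, $(1+t)^b$ and $(1+t)^{-l}$, respectively. Then (c) holds exactly when

$$0<(p-1)l<b\le a,\qquad a+l\le1.$$

For $p=2$ one may take $a=b=\frac23$ and $l=\frac13$. This choice is not covered by [5], since $\dot A/(\alpha\lambda^2)\to\infty$. Condition (c) is also preserved when each of the three functions is multiplied by a continuous function lying between two positive constants.

The last remark justifies our reading of A1. It plays no part in the proof above.

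**Remark 2.** The Slater point must be required to satisfy the equality constraints. In $\mathbb R^3$ put $\rho=\sqrt{x_1^2+x_2^2}-x_2$ and consider the problem

$$f=-x_1\to\min,\qquad g_1=\rho^2-x_3\le0,\qquad g_2=x_3=0.$$

The function $g_1$ is convex with Lipschitz gradient, and $g_1(0,0,1)<0$. We have $X=X_*=\{(0,x_2,0):x_2\ge0\}$, so $\mathbf x_*=\mathbf 0$. Take $p=2$, $t_0=0$, $\gamma=2$, $A=1/\alpha=(1+t)^{1/4}$ and $\lambda=(1+t)^{-1/8}$. These satisfy all the parameter conditions of [5]. Put $\varepsilon=A^{-1/7}=(1+t)^{-1/28}$.

Everywhere $P\ge\rho^4/4$ and $x_1^2\le2\|\mathbf x\|\rho$. For $\|\mathbf x\|\le1/16$ it follows that

$$F(\mathbf x,t)\ge-x_1+\varepsilon^{-7}(2x_1)^8\ge-\varepsilon/2.$$

At $\mathbf z(t)=(\varepsilon,1,0)$ we have $\rho\le\varepsilon^2/2$, so for large $t$

$$F(\mathbf z,t)\le-\varepsilon+\varepsilon/32+\lambda\le-3\varepsilon/4.$$

Suppose that a trajectory satisfies statements 2 and 4. Then $\mathbf y=\mathbf x+\dot{\mathbf x}\to\mathbf 0$, and $\alpha\nabla F(\mathbf y,t)$ is bounded. Identity (3.3) with $\mathbf u=\mathbf x-\mathbf z$ and the convexity of $F(\cdot,t)$ give, for large $t$,

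$$\dot V\le-\alpha\langle\nabla F(\mathbf y,t),\mathbf y-\mathbf z\rangle+O(\|\dot{\mathbf z}\|+\|\ddot{\mathbf z}\|)\le-\frac14(1+t)^{-2/7}+O(t^{-29/28}).$$

Hence $V\to-\infty$, which is impossible.
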